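# A discontinuity in the generation of telltales for terminal-free E-pattern languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Over a finite alphabet of $r+1\ge 3$ letters, every terminal-free E-pattern language has a telltale, and telltales can be generated by substitutions that do not depend on the pattern. This paper asks what that independence costs. Consider $m$ substitutions which turn every succinct terminal-free pattern over $n$ given variables into a telltale for its language. How long must the longest word be that they substitute for a variable?

For fixed $r$, the optimal length is $3\log_r n+O(1)$ whenever $n\le m\le n^2/(36(r+1))$. It drops to $(2+o(1))\log_r n$ if $m$ is polynomial in $n$ and $m/n^2\to\infty$. It is $(2-\theta+o(1))\log_r n$ if $\log m=n^{\theta+o(1)}$ with $0<\theta\le1$, and it is $\log_r n+\log_r\log_r n+O(1)$ if $m$ is unrestricted.

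The proofs concern the ambiguity of morphisms. They also show that the last of these expressions is the optimal worst-case image length of unambiguous nonerasing morphisms from succinct patterns with $n$ variables into $r$ letters.

## 1 Introduction

A terminal-free pattern is a string of variables. Its E-pattern language, a notion due to Shinohara [14], consists of the words obtained by consistently replacing the variables with possibly empty words over an alphabet $\Sigma$. For example, $x_1x_1x_2x_2$ generates all products of two squares, among them $\mathtt{aabb}$ and $\mathtt{abab}$.

Whether such languages can be identified from positive data in the model of Gold [6] is, by a theorem of Angluin [2], a question about *telltales*. These are finite subsets of a language that lie in no smaller language of the class. For the nonerasing pattern languages of Angluin [1], it suffices to substitute single letters for the variables. The erasing case is more delicate. Reidenbach [11,12] shows that terminal-free E-pattern languages can lack telltales over two letters, but always have them over three or more.

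The positive result of [12] has a remarkable feature. It uses one substitution per variable, and the same $n$ substitutions work for *all* succinct patterns, that is, shortest generators, over $n$ variables. Each variable is mapped to three segments that identify it, and the images have length linear in $n$. Section 4.2 of [12] shows that a two-segment version fails, conjectures that segments are the only uniform method, and suggests looking for shorter telltales of individual languages.

Related work has taken other directions. Freydenberger, Reidenbach and Schneider [4] construct an unambiguous morphism for every succinct pattern, again with images of linear length. Freydenberger and Reidenbach [3] compare particular morphisms with different numbers of segments. Nevisi and Reidenbach [10] fix the image length at one and vary the alphabet. Mousawi and Zilles [9] study small telltales for relational patterns.

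We ask how much is lost by choosing the substitutions before the pattern is known, and how many additional substitutions make up for the loss. To our knowledge, this trade-off has not been considered. Let $|\Sigma|=r+1\ge3$ be fixed. Let $\lambda(n,m)$ be the least bound on the image lengths with which at most $m$ substitutions generate telltales for all succinct patterns over $n$ variables. We prove the following (Corollary 16).

| Number $m$ of substitutions | $\lambda(n,m)$ |
|---|---|
| $n\le m\le n^2/(36(r+1))$ | $3\log_r n+O(1)$ |
| $m/n^2\to\infty$ and $\log m=n^{o(1)}$ | $(2+o(1))\log_r n$ |
| $\log m=n^{\theta+o(1)}$, $0<\theta\le1$ | $(2-\theta+o(1))\log_r n$ |
| unrestricted | $\log_r n+\log_r\log_r n+O(1)$ |

It takes $\log_r n$ letters to name a variable. Thus the number three in the construction of [12] is inherent: every method with one substitution per variable needs room for three names. Additional substitutions gain only a bounded amount until their number is quadratic. For $m=n^e$, the leading coefficient is $3$ if $1\le e<2$ and $2$ if $e>2$.

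Section 3 provides the main tool. It shows that a succinct pattern, however long, imposes only $O(n)$ requirements on the common prefixes and suffixes of the images. Section 4 derives the upper bounds and shortens the unambiguous morphisms of [4] to optimal length. Section 5 constructs patterns that force the lower bounds.

## 2 Definitions and preliminary results

We fix $r\ge2$, an alphabet $\Gamma\supseteq\{\mathtt a,\mathtt b\}$ of size $r$, and $\Sigma:=\Gamma\cup\{\mathtt c\}$ with $\mathtt c\notin\Gamma$. We write $\log$ for $\log_r$. Implied constants may depend on $r$, and on $\theta$ where this parameter appears.

For $n\ge2$, let $X_n:=\{x_1,\dots,x_n\}$. A *pattern* is a string $\alpha\in X_n^+$, and $\operatorname{var}(\alpha)$ is the set of its variables. The empty string is $\varepsilon$, and $|w|_A$ is the number of occurrences of $A$ in $w$. For $e+f<|w|$, the word $w[e,f]$ results from $w$ by deleting its first $e$ and its last $f$ letters. By $\operatorname{lcp}$ and $\operatorname{lcs}$ we denote the *lengths* of the longest common prefix and suffix of a collection of words. Words $vw$ and $wv$ are *conjugate*.

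A *substitution* is a morphism $\sigma:X_n^*\to\Sigma^*$. Its *width* is $\max_j|\sigma(x_j)|$, and the width of a set of substitutions is the largest width of a member. The language $L(\alpha)$ consists of all words $\sigma(\alpha)$. We call $\sigma$ *unambiguous* for $\alpha$ if every $\tau$ with $\tau(\alpha)=\sigma(\alpha)$ agrees with $\sigma$ on $\operatorname{var}(\alpha)$. A pattern is *succinct* if no shorter pattern generates its language.

**Theorem 1 (Reidenbach [12, Corollary 9])** *A pattern $\alpha$ is succinct if and only if every morphism $\phi$ with $\phi(\alpha)=\alpha$ is the identity on $\operatorname{var}(\alpha)$.*

A finite set $T\subseteq L(\alpha)$ is a *telltale* for $L(\alpha)$ if no terminal-free pattern $\beta$, with any number of variables, satisfies $T\subseteq L(\beta)\subsetneq L(\alpha)$. A word $w\in L(\alpha)$ is a *witness* for $x\in\operatorname{var}(\alpha)$ if, for every $\tau$ with $\tau(\alpha)=w$, some letter $A$ satisfies $|\tau(x)|_A=1$ and $|w|_A=|\alpha|_x$.

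**Theorem 2 (Reidenbach [12, Theorem 10])** *For succinct $\alpha$, a nonempty finite set $T\subseteq L(\alpha)$ is a telltale for $L(\alpha)$ if and only if it contains a witness for every variable of $\alpha$.*

If $\sigma(\alpha)$ is a witness for $x$, then some letter of $\sigma(x)$ is absent from the images of all other variables of $\alpha$. Moreover, no $\tau$ with $\tau(\alpha)=\sigma(\alpha)$ erases $x$. Our lower bounds use only these two consequences.

**Definition 3** *A nonempty finite set $S$ of substitutions is* universal *for $X_n$ if, for every succinct $\alpha\in X_n^+$, the set $\{\sigma(\alpha)\mid\sigma\in S\}$ is a telltale for $L(\alpha)$. For $n\le m\le\infty$, we denote by $\lambda(n,m)$ the least width of a universal set with at most $m$ members.*

Lemma 25 of [12] gives $\lambda(n,n)\le9n+4$. The case $m=\infty$ amounts to choosing substitutions separately for each pattern.

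## 3 Preparatory considerations on ambiguity

Throughout this section, $\alpha=y_1\cdots y_N$ is succinct and $y_i\in X_n$. Its *cuts* are $0,\dots,N$. The cut $i$ is *followed* by $y_{i+1}$ if $i<N$, and *preceded* by $y_i$ if $i>0$. A set of cuts is *right-branching* if it contains $N$ or its members are followed by at least two different variables. It is *left-branching* if it contains $0$ or its members are preceded by at least two different variables.

For $A\subseteq\operatorname{var}(\alpha)$, let $\sim_A$ be the least equivalence relation on cuts such that

- $0\sim_A N$;
- $y_i=y_j\in A$ implies $i-1\sim_A j-1$;
- if $y_i=y_j$, then $i-1\sim_A j-1$ holds exactly when $i\sim_A j$.

A cut is right- or left-branching *for $A$* if its class is. The next lemma, and the use of least frequent variables in Theorem 7, adapt ideas from Holub's algorithm [8] for fixed points of morphisms.

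**Lemma 4** *For every $A\subsetneq\operatorname{var}(\alpha)$, there are cuts $i<j$ such that $i$ is right-branching for $A$, $j$ is left-branching for $A$, and $y_{i+1},\dots,y_j\notin A$.*

**PROOF.** If $A=\emptyset$, take $0$ and $N$. Otherwise let $k_1<\dots<k_t$ be the positions of variables from $A$. They divide the cuts into *gaps*
$$G_0=\{0,\dots,k_1-1\},\quad G_1=\{k_1,\dots,k_2-1\},\quad\dots,\quad G_t=\{k_t,\dots,N\}.$$
Suppose that the lemma fails. Then no left-branching cut exceeds a right-branching cut of the same gap. Let $c_s$ be the largest left-branching cut in $G_s$, or $\min G_s$ if there is none. Thus $c_0=0$ and $c_t=N$.

We show that the string between $c_{s-1}$ and $c_s$ depends only on $y_{k_s}$. Let $k=k_s$ and $k'=k_{s'}$ satisfy $y_k=y_{k'}$.

Starting from the cuts $k$ and $k'$, move right as long as both cuts are followed by the same variable outside $A$. Corresponding cuts are equivalent. We stop at two right-branching cuts or at the last cuts of both gaps. In either case, neither gap has a left-branching cut further right. So the string between $k$ and $c_s$ equals that between $k'$ and $c_{s'}$.

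Now move left from $k-1$ and $k'-1$ in the same way. We stop at two left-branching cuts or at the first cuts of both gaps. In either case, $c_{s-1}$ and $c_{s'-1}$ have been reached, and at the same step.

Hence we may map each $y_{k_s}$ to the string between $c_{s-1}$ and $c_s$, and erase all variables outside $A$. This morphism fixes $\alpha$, contrary to Theorem 1. □

Now let $\tau(\alpha)=\sigma(\alpha)$. The *overhang* at a cut $i$ is the element
$$\omega_i:=\sigma(y_1\cdots y_i)^{-1}\,\tau(y_1\cdots y_i)$$
of the free group on $\Sigma$. It determines the number $d_i:=|\tau(y_1\cdots y_i)|-|\sigma(y_1\cdots y_i)|$. We have
$$\omega_0=\omega_N=\varepsilon,\qquad \omega_i=\sigma(y_i)^{-1}\,\omega_{i-1}\,\tau(y_i).\tag{1}$$
A variable of $\alpha$ is *aligned* if all cuts followed by it have the same overhang.

We call $\sigma$ *bifix* if no image of a variable is a prefix or suffix of the image of another variable. A variable $y$ is *$(e,f)$-recognisable* if $e+f<|\sigma(y)|$ and, for all $\gamma\in X_n^*$, the word $\sigma(y)[e,f]$ occurs in $\sigma(\gamma)$ only at its natural place within images of $y$. This property persists when $e$ or $f$ is decreased.

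**Lemma 5** *Let $\sigma$ be bifix and $\tau(\alpha)=\sigma(\alpha)$.*

*(a) If all variables in $A$ are aligned, then $i\sim_A j$ implies $\omega_i=\omega_j$.*

*(b) Let $F$ be a set of at least two variables. If each of them follows a cut with overhang $\omega_i$, then $d_i\le\operatorname{lcp}\sigma(F)$. If each of them precedes such a cut, then $d_i\ge-\operatorname{lcs}\sigma(F)$.*

*(c) If $y_k$ is $(e,f)$-recognisable, $d_{k-1}\le e$ and $d_k\ge-f$, then $y_k$ is aligned.*

**PROOF.** (a) By (1), equality of overhangs satisfies the three conditions that define $\sim_A$.

(b) If $d_i>0$, then $\omega_i$ is a common prefix of words $\sigma(y)w_y$, $y\in F$. Since $\sigma$ is bifix, their longest common prefix is that of $\sigma(F)$. The second statement is symmetric.

(c) We use the counting argument behind [12, Lemma 23]. Put $y:=y_k$ and $w:=\sigma(y)[e,f]$. The inequalities give $\tau(y)=vwv'$ for some $v,v'$. Under $\tau$, the occurrences of $y$ therefore produce $|\alpha|_y$ occurrences of $w$ at increasing positions. There are exactly $|\alpha|_y$ occurrences of $w$ in $\sigma(\alpha)$, so each occurrence of $y$ produces its own. Thus every cut followed by $y$ has overhang $pv^{-1}$, where $p$ is the prefix of $\sigma(y)$ of length $e$. □

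**Definition 6** *A* profile *$(P,\mathcal F)$ assigns to each $y\in X_n$ a set $P(y)$ of one to four other variables, and it has a family $\mathcal F$ of at most $4n$ subsets of $X_n$, each of size at least two. A substitution $\sigma$* fits *the profile if it is bifix and every $y\in X_n$ is*

*(F1) $\big(\operatorname{lcp}(\sigma(y),\sigma(u)),\operatorname{lcs}(\sigma(y),\sigma(v))\big)$-recognisable for all $u,v\in P(y)$, and*

*(F2) both $(\operatorname{lcp}\sigma(F),0)$-recognisable and $(0,\operatorname{lcs}\sigma(F))$-recognisable whenever $y\in F\in\mathcal F$.*

Only (F1) removes letters from both ends of an image at once, and it involves boundedly many other variables. This is what allows images shorter than three names.

**Theorem 7** *Every succinct $\alpha\in X_n^+$ has a profile $\Pi_\alpha$ with the following property. If $\sigma$ fits $\Pi_\alpha$ and $\tau(\alpha)=\sigma(\alpha)$, then all variables of $\alpha$ are aligned.*

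**PROOF.** We order the variables of $\alpha$ while constructing the profile. Let $A$ be the set of those already chosen, and take $i<j$ from Lemma 4. Choose $k$ with $i<k\le j$ so that $|\alpha|_{y_k}$ is minimal. The next variable is $z:=y_k$, and we record the following data.

1. If $i\not\sim_A N$, add to $\mathcal F$ the set of variables following the cuts of the class of $i$. If also $k=i+1$, add to $P(z)$ a member of this set other than $z$.
2. Among the cuts not followed by $z$, choose $k^*$ so that $y_1\cdots y_{k^*}$ has the longest common suffix with $y_1\cdots y_{k-1}$. If $k^*<N$, add $y_{k^*+1}$ to $P(z)$.

For each $g\in\operatorname{var}(\alpha)$, let $\rho_g$ be the longest string that follows every occurrence of $g$. Let $I_g$ be the set of cuts at which an occurrence of $g\rho_g$ ends. By maximality, $I_g$ is right-branching.

3. If $N\notin I_g$, add to $\mathcal F$ the set of variables following the cuts in $I_g$.

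We also record the left-right mirror images of these data, with $j$ in place of $i$. Finally, we put an arbitrary other variable into each $P(y)$ that is still empty. The result is a profile $\Pi_\alpha$.

Let $\sigma$ and $\tau$ be as in the statement. Suppose that $z$ is the first variable in our order that is not aligned, and let $A,i,j,k$ belong to $z$.

*Claim.* There is a $u\in P(z)$ with $d_{k-1}\le\operatorname{lcp}(\sigma(z),\sigma(u))$.

*Proof (Claim).* If none of $y_{i+1},\dots,y_{k-1}$ is aligned, put $i':=i$ and let $I$ be the class of $i$.

Otherwise let $g=y_l$ be the last aligned one, and put $i':=l+|\rho_g|$ and $I:=I_g$. We have $i'<k$. Indeed, if $i'\ge k$, then every occurrence of $g$ is followed by $y_{l+1}\cdots y_k$. As $|\alpha|_g\ge|\alpha|_z$, this accounts for all occurrences of $z$, and (1) shows that $z$ is aligned.

In both cases, $I$ is right-branching, contains $i'$ and has constant overhang. None of $y_{i'+1},\dots,y_{k-1}$ is aligned.

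Suppose that $i'<k-1$. By item 1 or 3 and Lemma 5(b), either $d_{i'}=0$, or $d_{i'}\le\operatorname{lcp}\sigma(F)$ for some $F\in\mathcal F$ containing $y_{i'+1}$. Every variable is $(0,0)$-recognisable by (F1). So (F2) and Lemma 5(c) give $d_{i'+1}<0$. Repeated use of Lemma 5(c), with $e=f=0$, gives $d_{k-1}<0$.

Suppose that $i'=k-1$. In the first case, the claim follows from item 1 and Lemma 5(b). In the second case, $I_g$ contains a cut not followed by $z$. The choice of $k^*$ then implies $k^*\in I_g$. Thus $\omega_{k^*}=\omega_{k-1}$, and the claim follows from item 2 and Lemma 5(b). □ *(Claim)*

Symmetrically, $d_k\ge-\operatorname{lcs}(\sigma(z),\sigma(v))$ for some $v\in P(z)$. By (F1) and Lemma 5(c), $z$ is aligned, a contradiction. □

For $\sigma:X_n^*\to\Gamma^*$, let $\sigma^x$ map $x$ to $\mathtt c$ and agree with $\sigma$ on the other variables.

**Corollary 8** *If $\alpha$ is succinct and $\sigma:X_n^*\to\Gamma^*$ fits $\Pi_\alpha$, then $\sigma^x(\alpha)$ is a witness for $x$, for every $x\in\operatorname{var}(\alpha)$.*

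**PROOF.** The substitution $\sigma^x$ also fits $\Pi_\alpha$. Indeed, common prefixes and suffixes involving $x$ become empty, $x$ is $(0,0)$-recognisable, and the other variables keep their recognisability.

Let $\tau(\alpha)=\sigma^x(\alpha)$. All variables are aligned by Theorem 7. Lemma 4, with $A=\operatorname{var}(\alpha)\setminus\{x\}$, gives cuts $i<j$ enclosing $x^{j-i}$. By Lemma 5(a,b), $d_i\le0\le d_j$. Hence $\tau(x)$ contains $\mathtt c$. It does so exactly once, because $|\sigma^x(\alpha)|_{\mathtt c}=|\alpha|_x$. □

## 4 Universal sets of small width

By Theorem 2 and Corollary 8, it suffices to provide a fitting morphism $\sigma$ for every profile and to collect the substitutions $\sigma^x$. The more morphisms we allow, the shorter their images can be.

**Theorem 9** *Let $|\Sigma|=r+1\ge3$, and let $n$ be sufficiently large.*

*(i) $\lambda(n,n)\le3\log n+O(1)$.*

*(ii) For every integer $t\ge n$, $\lambda(n,tn)\le(2+8n/t)\log n+O(\log\log n)$.*

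*(iii) For fixed $0<\theta<1$, there is a universal set of size $2^{O(n^\theta\log^2n)}$ and width at most $(2-\theta)\log n+O(\log\log n)$.*

*(iv) $\lambda(n,\infty)\le\log n+\log\log n+O(1)$.*

### 4.1 Proof of Theorem 9

For part (i), we write the name of a variable three times, with only two further letters.

**Lemma 10** *Some morphism $\sigma:X_n^*\to\Gamma^*$ of width $3\log n+O(1)$ fits every profile.*

**PROOF.** Put $\delta(w):=|w|_{\mathtt a}-|w|_{\mathtt b}$. Let $\overline w$ result from $w$ by exchanging $\mathtt a$ and $\mathtt b$. Call $U\in\Gamma^k$ *admissible* if all its prefixes have $\delta\ge-2\sqrt k$, all its suffixes have $\delta\ge-2\sqrt k$, and $\delta(U)\ge4\sqrt k+3$.

For uniformly random $U$, each of the first two conditions has probability at least $3/4$ by Kolmogorov's maximal inequality. The probability of the third has a positive limit by the central limit theorem. All three events are increasing in the independent values $\delta$ of the letters. By Harris's inequality [7], their intersection has probability at least the product of their probabilities. So, for some $k=\log n+O(1)$, there are distinct admissible words $U_y$, $y\in X_n$. Define
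$$\sigma(y):=U_y\,\mathtt a\,\overline{U_y}\,\mathtt a\,U_y .$$

Common prefixes and suffixes of distinct images are shorter than $k$. It therefore suffices to show that $y$ is $(k,k)$-recognisable. Consider an occurrence of $w:=\mathtt a\overline{U_y}\mathtt a$ in a product of images.

If it crosses a boundary, it consists of a suffix of some $\mathtt aU_u$ and a prefix of some $U_v\mathtt a$. This gives $\delta(w)\ge-4\sqrt k$, whereas $\delta(w)=2-\delta(U_y)<-4\sqrt k$.

So it lies within one image. There, every substring of length $k+2$ other than the central one that begins with $\mathtt a$ ends with $\mathtt b$. Hence the occurrence is central, and the image is $\sigma(y)$. □

For the other parts, we synchronise by a reserved run of letters, a standard device going back to Gilbert [5]. Given $h\ge1$, put $s:=\lceil\log h\rceil+3$, and call a word *clean* if it does not contain $\mathtt a^s$. For any length up to $2h$, the proportion of words over $\Gamma$ that are not clean is at most $2hr^{-s}\le1/4$.

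A *labelling* $W$ assigns distinct clean words $W_y\in\Gamma^{2h}$ to the variables. We write $W(F):=\{W_y\mid y\in F\}$. The labelling *separates $y$ at $(e,f)$* if $e,f<h$ and $W_y[e,f]\ne W_u[e,f]$ for all $u\ne y$. Given a profile, $y$ is *safe* under $W$ if it is separated

- at $(\operatorname{lcp}(W_y,W_u),\operatorname{lcs}(W_y,W_v))$ for all $u,v\in P(y)$, and
- at $(\operatorname{lcp}W(F),0)$ and $(0,\operatorname{lcs}W(F))$ whenever $y\in F\in\mathcal F$.

The next lemma turns labellings into morphisms. It also lets one labelling repair the defects of another.

**Lemma 11** *Fix a profile and $Y\subseteq X_n$. Let all variables outside $Y$ be safe under $W$, and all variables in $Y$ be safe under $W'$. Write $W_y=U_yV_y$ and $W'_y=U'_yV'_y$, with all four halves of length $h$. Then*
$$\sigma(y):=\begin{cases}\mathtt{bb}\,U_y\,\mathtt{ba}^s\mathtt b\,V_y\,\mathtt{bb},&y\notin Y,\\ \mathtt{ab}\,U'_y\,\mathtt{ba}^{s+1}\mathtt b\,V'_y\,\mathtt{ba},&y\in Y,\end{cases}$$
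*fits the profile and has width at most $2h+s+7$. If $Y=\emptyset$, this remains true when the first and last letters of the images are chosen arbitrarily from $\{\mathtt a,\mathtt b\}$.*

**PROOF.** Images of the same kind are distinct and equally long. Images of different kinds differ at both ends. So $\sigma$ is bifix.

In a product of images, $\mathtt a^s$ occurs only in the central runs, and the length of such a run reveals the kind of image. Hence, if $W$ separates $y\notin Y$ at $(e,f)$, then $y$ is $(e+2,f+2)$-recognisable.

If $F$ contains a variable outside $Y$ and $\operatorname{lcp}W(F)<h$, then $\operatorname{lcp}\sigma(F)\le\operatorname{lcp}W(F)+2$. The same holds for suffixes. This proves (F1) and (F2) outside $Y$. For $Y$, argue with $W'$. □

When the profile is known, one name is enough. The difficulty is that a variable may lie in many members of $\mathcal F$, so that not all common prefixes can be kept short.

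**Lemma 12** *If $h\ge\frac12\log n+12$, then every profile has a labelling under which all variables are safe.*

**PROOF.** Choose a representative in each $F\in\mathcal F$, and let $\nu(y)$ be the number of sets represented by $y$. Make this choice so as to minimise $\sum_y\nu(y)^2$. If $y$ represents $F$, then
$$\nu(u)+1\ge\nu(y)\quad\text{for all }u\in F,\tag{2}$$
since otherwise passing $F$ to $u$ would decrease the sum. Put
$$\ell_y:=\min\{h,\ \lceil\log(\nu(y)+1)\rceil+6\},\qquad \ell_F:=\min_{y\in F}\ell_y .$$
As $\sum_y\nu(y)\le4n$, we have $\sum_yr^{\ell_y}\le5nr^7$.

A *constraint* requires the labels of two variables to differ somewhere within a set $J$ of positions. Its *weight* is $r^{-|J|}$, and we charge it to one of the two variables. We impose four kinds.

1. For $u\in P(y)$, the labels $W_y,W_u$ differ within the first six positions, and also within the last six. These constraints are charged to $y$.
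2. If $y$ represents $F$ and $\ell_F<h$, pick $u\in F\setminus\{y\}$. Then $W_y,W_u$ differ within the first $\ell_F$ positions, and also within the last $\ell_F$. These are charged to $y$.
3. For each ordered pair $y\ne u$, the labels differ within the first $2h-\ell_y$ positions, and also within the last $2h-\ell_y$. These are charged to $u$.
4. For each ordered pair $y\ne u$, $W_y[6,6]\ne W_u[6,6]$. This is charged to $u$.

By (2), a constraint of kind 2 has weight at most $r^{-6}/\nu(y)$. Since $r^{2h}\ge nr^{24}$, the total charge of a variable is at most
$$8r^{-6}+2r^{-6}+10r^{-17}+r^{-12}<\tfrac14 .$$

Thus the constraints within any nonempty $Z\subseteq X_n$ weigh less than $|Z|/4$. Some member of $Z$ is therefore involved in less than $1/2$ of this weight. Remove such variables successively, and label them in reverse order. At each step, the earlier labels exclude less than half of $\Gamma^{2h}$, and cleanness excludes at most a quarter. So all constraints can be met.

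Kinds 1 and 4 give the first condition for safety. For the second, $\operatorname{lcp}W(F)$ and $\operatorname{lcs}W(F)$ are less than $\ell_F$. This follows from kind 2 if $\ell_F<h$, and from kind 3 if $\ell_F=h$. As $\ell_F\le\ell_y\le h$ for $y\in F$, kind 3 gives the required separation. □

Lemmata 11 and 12, with $Y=\emptyset$ and $h=\lceil\frac12\log n\rceil+12$, prove part (iv). For the remaining parts, we assign names at random and repeat them, wholly or in part.

**Lemma 13** *Let $k\ge\log n+3$, $k/2<h\le k$ and $T:=2h-k$. Assign to the variables, uniformly at random, distinct clean words $R_y\in\Gamma^k$ beginning with $\mathtt b$. Let $W_y$ be the prefix of $R_yR_y$ of length $2h$. Then, for every profile, the expected number of unsafe variables is $O(nTr^{-T})$. If $h=k$, safety does not depend on $\mathcal F$.*

**PROOF.** There are at least $\frac34r^{k-1}$ eligible words, and $n\le\frac14r^{k-1}$. So, given the names of any other variables, the probability that $R_u$ has prescribed letters at $j$ positions is at most $2r^{1-j}$.

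The words $W_y$ form a labelling. Any $k$ consecutive letters of $W_y$, at known positions, determine $R_y$. Hence $y$ is separated at $(e,f)$ whenever $e+f<T$; note that $T\le h$. Moreover, $W_y$ both begins and ends with the first $T$ letters of $R_y$.

Suppose that $y$ violates the first condition for safety. Then, for some $u,v\in P(y)$ and $0\le j\le T$, the word $R_y$ agrees with $R_u$ at positions $1,\dots,j$ and with $R_v$ at positions $j+1,\dots,T$. Each such event has probability at most $4r^{2-T}$, whether or not $u=v$. These events contribute $O(nTr^{-T})$.

Suppose that $y$ violates the second condition for $F$. Then all names in $F$ agree at positions $1,\dots,T$. This is impossible if $h=k$. In general it has probability at most $p^{|F|-1}$, where $p:=2r^{1-T}$. If $p\le1/2$, the set $F$ contributes at most $|F|p^{|F|-1}\le2p$, and there are at most $4n$ sets. If $p>1/2$, the asserted bound is trivial. □

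*Part (ii).* Take $h=k=\lceil(1+4n/t)\log n+\log\log n\rceil+C$ with a sufficiently large constant $C$. By Lemma 13, for a given map $P$, a random labelling has an unsafe variable with probability less than $n^{-4n/t}$. So $t$ independent labellings all have one with probability less than $n^{-4n}$. There are at most $n^{4n}$ maps $P$. Hence some $t$ labellings include, for every profile, one under which all variables are safe. Lemma 11 and Corollary 8 turn them into the required $tn$ substitutions.

*Part (iii).* Take $k=\lceil\log n\rceil+3$ and $h=\lceil(1-\theta/2)k\rceil$. By Lemma 13, there is an $E=O(n^\theta\log n)$ such that, for each profile, at most $E$ variables are unsafe with probability at least $1/2$. There are at most $2^{8n^2}$ profiles. So some $8n^2+1$ labellings include, for every profile, one with at most $E$ unsafe variables.

Form a morphism from each of these labellings by the first line of the formula in Lemma 11. Let $S$ contain all substitutions of width at most $2h+s+7$ that differ from one of these morphisms on at most $E+1$ variables. Its size and width are as claimed.

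Given a profile, choose a labelling whose set $Y$ of unsafe variables has size at most $E$. Take $W'$ from Lemma 12, which applies for large $n$. Lemma 11 gives a fitting $\sigma$, and every $\sigma^x$ belongs to $S$. This completes the proof of Theorem 9. □

### 4.2 Some remarks on unambiguous morphisms

Freydenberger et al. [4] obtain unambiguity by adjusting the first and last letters of the images. The same device applies to our much shorter images.

**Theorem 14** *Let $|\Gamma|=r\ge2$. Every succinct $\alpha\in X_n^+$ has an unambiguous injective morphism into $\Gamma^*$ whose images all have the same length $\log n+\log\log n+O(1)$.*

**PROOF.** Apply Lemmata 11 and 12 to $\Pi_\alpha$ as in the proof of Theorem 9(iv). Put $A:=\operatorname{var}(\alpha)$. Each variable of $\alpha$ follows cuts of exactly one class of $\sim_A$. We can therefore choose the first letters so that every class followed by at least two variables is followed by two whose images begin differently. Choose the last letters symmetrically.

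Let $\tau(\alpha)=\sigma(\alpha)$ and $i<N$. Lemma 4, applied to $A\setminus\{y_{i+1}\}$, gives a right-branching cut followed by $y_{i+1}$. It remains right-branching for $A$, and it is $\sim_A$-equivalent to $i$. By Theorem 7 and Lemma 5(a,b), $d_i\le0$. Symmetrically, $d_i\ge0$ for $i>0$. So all $d_i$ vanish, and $\tau$ agrees with $\sigma$ on $A$. □

Section 5.2 shows that this length is optimal up to an additive constant.

## 5 Lower bounds on the width of universal sets

We now show that the constructions of Section 4 cannot be essentially improved. No assumption is made on the shape of the substitutions.

**Theorem 15** *Let $|\Sigma|=r+1\ge3$, let $n$ be sufficiently large, and let $S$ be universal for $X_n$, with $m$ members and width $L$.*

*(i) If $m\le n^2/(36(r+1))$, then $L\ge3\log n-O(1)$.*

*(ii) $L\ge2\log n-\log\ln(2m)-O(1)$.*

*(iii) $L\ge\log n+\log\log n-O(1)$.*

Before giving the proof, we combine the two bounds.

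**Corollary 16** *Let $|\Sigma|=r+1\ge3$ be fixed, and let $n\to\infty$.*

*(i) If $n\le m\le n^2/(36(r+1))$, then $\lambda(n,m)=3\log n+O(1)$.*

*(ii) If $m/n^2\to\infty$ and $\log m=n^{\theta+o(1)}$ for a fixed $\theta\in[0,1]$, then $\lambda(n,m)=(2-\theta+o(1))\log n$.*

*(iii) $\lambda(n,\infty)=\log n+\log\log n+O(1)$.*

**PROOF.** Combine Theorems 9 and 15. For the upper bound in (ii), use Theorem 9(ii) with $t=\lfloor m/n\rfloor$ if $\theta=0$. Otherwise use Theorem 9(iii) with parameters below $\theta$ and arbitrarily close to it. □

### 5.1 Proof of Theorem 15

It is convenient to work with several strings at once. A *system* is a tuple $(\beta_1,\dots,\beta_p)$ of patterns. It is *rigid* if every morphism $\phi$ fixing all its components is the identity on its variables.

We repeatedly use a counting observation. Suppose that $\phi$ fixes all components and that $\phi(y)$ contains $y$, for a variable $y$ of the system. Then $\phi(y)$ contains exactly one $y$, and no other variable of the system generates $y$. Thus each occurrence of $y$ generates itself. If moreover $\phi(y)=y$, then $\phi$ fixes the parts before and after each occurrence of $y$.

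**Lemma 17** *If $(\beta_1,\dots,\beta_p)$ is rigid and $e$ is a new variable, then the* associated pattern *$\alpha:=(e\beta_1e\beta_2\cdots e\beta_p)^2e$ is succinct.*

**PROOF.** Let $\phi(\alpha)=\alpha$. If $\phi(e)=\varepsilon$, then $\alpha$ is a square, although its length is odd. So $\phi(e)$ is a nonempty prefix and suffix of $\alpha$. It begins and ends with $e$, and counting gives $\phi(e)=e$. Hence $\phi$ fixes every $\beta_i$, and Theorem 1 applies. □

In our first system, each variable holds the next one in place.

**Lemma 18** *For $k\ge2$, there is a succinct pattern $\alpha$ with $2k+1$ variables, including distinct variables $y_1,\dots,y_k$, that has the following property. If two of $\sigma(y_1),\dots,\sigma(y_k)$ are conjugate, then some $\tau$ with $\tau(\alpha)=\sigma(\alpha)$ erases $y_k$.*

**PROOF.** Consider the system $(y_1,\beta)$ with
$$\beta:=f_1\,y_1y_2y_1\ f_2\,y_2y_3y_2\ \cdots\ f_{k-1}\,y_{k-1}y_ky_{k-1}\ f_k\ y_k^3y_{k-1}^3\cdots y_1^3 .$$
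A morphism fixing both components fixes $y_1$. If it fixes $y_i$, then it fixes $y_{i+1}$, which stands alone between two occurrences of $y_i$. It then fixes each $f_i$ as well. So the system is rigid, and we let $\alpha$ be its associated pattern.

Let $\sigma(y_i)$ and $\sigma(y_j)$ be conjugate, with $i<j$. Then $\sigma(y_i)^2$ occurs in $\sigma(y_j)^3$. Let $\gamma$ be the part of $\beta$ from $f_i$ through $y_{i+1}^3$, and write $\sigma(\gamma)=v\,\sigma(y_i)^2\,v'$.

Put $\tau(f_i):=v$ and $\tau(f_{i+1}):=v'$. Erase $y_l$ for $l>i$ and $f_l$ for $l>i+1$, and keep all other images. Then $\tau(\gamma)=\sigma(\gamma)$. In the system, the changed variables occur only within $\gamma$. □

*Proof of part (iii).* Take $k=\lfloor(n-1)/2\rfloor$. Some $\sigma\in S$ generates a witness for $y_k$. So $\sigma(y_1),\dots,\sigma(y_{k-1})$ are pairwise nonconjugate words over $r$ letters.

Among the words of length $\ell\ge1$, the primitive ones form at most $r^\ell/\ell$ conjugacy classes, and there are at most $2r^{\ell/2}$ others. Summing over $\ell\le L$ gives $k-1=O(r^L/L)$. This implies first $L\ge\log n-O(1)$, and then $L\ge\log n+\log\log n-O(1)$. □

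The second system is sensitive to much weaker coincidences. As in [12, Lemma 27], the neighbours of a variable take over a prefix and a suffix of its image. Here the remainder is also free to move to another place in the word.

**Definition 19** *Let $k\ge1$ and $9k-1\le n$. With all named variables distinct, put*
$$\beta_{i,1}:=g_iy_ig'_i,\qquad\beta_{i,2}:=g_iu_i,\qquad\beta_{i,3}:=v_ig'_i\qquad(1\le i\le k),$$
$$\zeta_i:=\beta_{i+1,1}\,\beta_{i+2,1}\cdots\beta_{k,1}\,t_i\qquad(1\le i<k).$$
*Form the system with the components*

- *$\beta_{1,1}$, $\beta_{1,2}$ and $\beta_{1,3}$;*
- *$f_{i,a}\,y_i\,\beta_{i+1,a}\,\zeta_i$ for $1\le i<k$ and $a\in\{1,2,3\}$;*
- *$f_{k,1}\,y_k\,f_{k,2}$.*

*Together with $e$, it uses $9k-1$ variables, which we take from $X_n$ in any way. Add each unused variable of $X_n$ as a further component. We call the associated pattern a* chain pattern with $k$ levels.

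**Lemma 20** *Every chain pattern is succinct.*

**PROOF.** Let $\phi$ fix all components, and put $\zeta_0:=\varepsilon$. We show by induction on $i$ that $\phi$ fixes the three strings $\beta_{i,a}\zeta_{i-1}$ and the variable $y_i$. For $i=1$, these strings are components.

Assume that the three strings are fixed. Then $\phi(g_i)$ is a common prefix of the first two, so it has length at most one. Likewise, $\phi(g'_i\zeta_{i-1})$ is a common suffix of the first and third, so it has length at most $|g'_i\zeta_{i-1}|$. Hence $\phi(y_i)$ contains $y_i$, and each occurrence of $y_i$ generates itself.

The variable $y_i$ has the two left neighbours $g_i$ and $f_{i,1}$. It also has two right neighbours, namely $g'_i$ and either $g_{i+1}$ or $f_{k,2}$. Thus $\phi(y_i)=y_i$. If $i<k$, it follows that $\phi$ fixes each $\beta_{i+1,a}\zeta_i$. This completes the induction.

Consequently, $\phi$ fixes every maximal substring of a component that avoids all $y_i$. These substrings include all $g_i$ and $f_{i,a}$. They also include $g'_1$, $g_1u_1$ and $v_1g'_1$, the strings $g'_ig_i$, $g_iu_ig_i$ and $v_ig'_ig_i$ for $i>1$, and $g'_kt_i$ for $i<k$. By cancellation, $\phi$ fixes every variable. Lemma 17 applies. □

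We say that $\sigma$ *breaks level $i$* if $\sigma(y_i)=w_1w_2w_3$, where $w_1$ is a prefix of $\sigma(u_i)$, $w_3$ is a suffix of $\sigma(v_i)$, and $w_2$ occurs in $\sigma(y_j)$ for some $j>i$.

**Lemma 21** *If $\sigma$ breaks a level of a chain pattern $\alpha$, then some $\tau$ with $\tau(\alpha)=\sigma(\alpha)$ erases $y_k$.*

**PROOF.** Let level $i$ be broken, so that $i<k$. Write $\sigma(u_i)=w_1w'$, $\sigma(v_i)=w''w_3$ and $\sigma(\zeta_i)=p\,w_2\,q$. Put
$$\tau(g_i):=\sigma(g_i)w_1,\quad\tau(y_i):=w_2,\quad\tau(g'_i):=w_3\sigma(g'_i),\quad\tau(u_i):=w',\quad\tau(v_i):=w'',$$
$$\tau(f_{i,a}):=\sigma(f_{i,a}\,y_i\,\beta_{i+1,a})\,p,\qquad\tau(t_i):=q .$$
For $l<i$, put $\tau(t_l):=\sigma(\beta_{i+1,1}\cdots\beta_{k,1}t_l)$. For $l>i$, map each $f_{l,a}$ that begins a component to the $\sigma$-image of that component, and erase all other variables of level $l$. Keep the remaining images.

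Then $\tau(\beta_{l,a})=\sigma(\beta_{l,a})$ for $l\le i$, and $\tau(\zeta_l)=\sigma(\zeta_l)$ for $l<i$. This settles the first three components and those beginning with $f_{l,a}$, $l<i$. Further,
$$\tau(f_{i,a}\,y_i\,\beta_{i+1,a}\,\zeta_i)=\sigma(f_{i,a}\,y_i\,\beta_{i+1,a})\,p\,w_2\,q,$$
as required. On all other components, $\tau$ and $\sigma$ agree by definition. □

Say that $\sigma$ *marks* $x$ if some letter occurs in $\sigma(x)$ and in the image of no other variable of $X_n$. A chain pattern contains all variables of $X_n$. So, for every chain pattern, $S$ has a member that marks $y_k$ and breaks no level. We use this in two ways, noting that there are fewer than $2r^\ell$ words of length at most $\ell$ over $r$ letters.

*Proof of part (i).* A substitution marks at most $r+1$ variables. Hence there is a variable $x$ marked by only $\mu\le(r+1)m/n\le n/36$ members $\sigma_1,\dots,\sigma_\mu$ of $S$. Put $k:=2\mu+1$, so that $9k-1\le n$, and put $y_k:=x$.

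Let $\ell:=\lceil L/3\rceil$, and suppose that $18r^\ell<n/2$. For $i=1,\dots,\mu$, we choose four variables so that $\sigma_i$ breaks level $2i-1$.

At each step, at least $n/2$ variables are unused. Their images under $\sigma_i$ are words over $r$ letters. Cut each image into three parts of length at most $\ell$. At most $6r^\ell$ of these variables share their first part with fewer than three others. The same holds for the second and the third part.

So some unused variable $y$ shares each part with at least three other unused variables. Among these we can choose distinct $u,z,v$ sharing its first, second and third part, respectively. Put
$$y_{2i-1}:=y,\qquad u_{2i-1}:=u,\qquad v_{2i-1}:=v,\qquad y_{2i}:=z .$$

Assign the remaining variables arbitrarily. Every member of $S$ that marks $y_k$ now breaks a level, a contradiction. Hence $r^{\lceil L/3\rceil}\ge n/36$. □

*Proof of part (ii).* Put $K:=\lfloor n/36\rfloor$, $k:=2K+1$ and $y_k:=x_1$. Choose the other variables of the chain pattern uniformly at random without repetition.

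Let $\ell$ be the largest integer with $2r^\ell\le K/4$. Then $\ell=\log n-O(1)$, and $L\ge\ell$ by part (iii). Put $M:=2r^{L-\ell}$. If $M>n/4$, the assertion is immediate, so assume $M\le n/4$.

Fix a $\sigma\in S$ that marks $x_1$. For $y\ne x_1$, write $\sigma(y)=p_yq_y$ with $|p_y|\le L-\ell$ and $|q_y|\le\ell$. There are at most $M$ values of $p_y$ and at most $K/4$ values of $q_y$.

First draw $y_{K+1},\dots,y_{2K}$. Call $y\ne x_1$ *covered* if $q_y=q_{y_j}$ for one of these. The set of covered variables is one of at most $2^{K/4}$ sets determined by $\sigma$, and it contains all $K$ variables drawn. So the probability that it has size at most $\frac34(n-1)$ is at most
$$2^{K/4}(3/4)^K\le\exp(-K/9).$$

Suppose that it is larger, and draw the pairs $(y_i,u_i)$ for $i=1,\dots,K$. Before each draw, $R\ge n/2$ covered variables are unused. By the Cauchy–Schwarz inequality, they form at least
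$$R^2/M-R\ \ge\ n^2/(8M)$$
ordered pairs of distinct variables with the same value of $p$. If such a pair is drawn, then $\sigma$ breaks level $i$, with $w_1=p_{y_i}$, $w_2=q_{y_i}$ and $w_3=\varepsilon$. Whatever was drawn before, this has probability at least $1/(8M)$.

Since $M\ge2$, the probability that $\sigma$ breaks no level is therefore at most
$$\exp(-K/9)+\exp(-K/(8M))\le2\exp(-K/(8M)).$$
For every outcome, some member of $S$ marks $x_1$ and breaks no level. Thus $2m\exp(-K/(8M))\ge1$, that is, $2r^{L-\ell}\ge K/(8\ln(2m))$. Taking logarithms gives (ii) and completes the proof of Theorem 15. □

### 5.2 Some remarks on the proof

Lemma 18 shows that Theorem 14 is optimal. An unambiguous nonerasing morphism must map $y_1,\dots,y_k$ to pairwise nonconjugate words. Over $r$ letters, it therefore has width at least $\log n+\log\log n-O(1)$, even if it need be neither injective nor of uniform length.

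Lemma 21 also gives a precise sense to the expectation in [12] that uniform methods require segments. A chain pattern with three levels, $y_1=y$, $y_2=z$ and $y_3=x$, yields the following.

**Corollary 22** *Let $n\ge26$, and let $\sigma(\alpha)$ be a witness for $x$ for every succinct $\alpha$ with $\operatorname{var}(\alpha)=X_n$. Then there are no distinct $y,u,z,v\in X_n\setminus\{x\}$ such that $\sigma(y)$ is the product of a prefix of $\sigma(u)$, a substring of $\sigma(z)$ and a suffix of $\sigma(v)$.*

This resembles the small overlap condition $C(4)$ for semigroups (cf. Remmers [13]). It explains why the two-segment substitution of [12] fails: its images factor as $(\mathtt{ab}^{2j-1})(\mathtt{aa})(\mathtt b^{2j}\mathtt a)$.

Finally, the proofs explain why the change happens at quadratic size. A substitution marks boundedly many variables, so some variable has only $O(m/n)$ substitutions available. A chain pattern has a linear number of levels and can devote two of them to each such substitution. By Theorem 7, no pattern imposes more than a linear number of requirements.

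## 6 Conclusion

For terminal-free patterns over a fixed alphabet of at least three letters, we have determined what it costs to generate telltales without knowing the pattern. Per variable, the equivalent of three names is needed with subquadratically many substitutions. Two names are necessary and sufficient for superquadratic polynomial sizes, and the requirement falls to one as the size becomes exponential. The same methods give the optimal worst-case image length of unambiguous nonerasing morphisms, up to an additive constant.

Two questions remain. We have not determined the leading coefficient of $\lambda(n,m)$ for $m=Cn^2$ with a constant $C>1/(36(r+1))$. It lies between $2$ and $\min\{3,2+8/C\}$. Moreover, our polynomial universal sets of width $(2+o(1))\log n$ come from a probabilistic argument, and we know no explicit construction.
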